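\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{stdassumption}{Standing Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sip}{\sigma_{\Psi}}

\begin{document}

\title{\bf\LARGE Do Delay Attacks Need Their Own Concentration Argument?\\
A Short Proof of Traffic Assignment Resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \textit{Intelligent Navigation System} (INS) learns its routes from latency reports, and an attacker can hold each report back for up to $d$ rounds. Pan, Li, and Zhu bounded the resulting loss of \textit{Delayed Mirror Descent} (DMD) over $T$ rounds by $\tilde{\mathcal O}(\sqrt{d^3/T})$ with high probability. We give a short, self-contained proof under the same assumptions. We telescope the reports in the order in which they arrive, and take expectations in the order in which they were generated. The delay then enters through a single deterministic count, and the concentration step is the delay-free one. The argument also sharpens the result: with probability $1-\delta$, the loss is $\mathcal O(\sqrt{(d+\ln(1/\delta))/T})$. As in the original, the bound depends on the initial Bregman divergence from equilibrium and not on the diameter of the flow set.
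\end{abstract}

\section{Introduction}

An \textit{Intelligent Navigation System} (INS) revises its recommendations as travel times come in from the road. If the reporting channel is jammed, these data come late, out of order, and in bundles. Pan, Li, and Zhu \cite{plz} asked whether \textit{Delayed Mirror Descent} (DMD) still brings traffic near a \textit{Wardrop equilibrium} under such an attack. Their answer is a Chernoff-type estimate \cite[Thm.~1]{plz}, from which they derive a high-probability loss bound of order $\sqrt{d^3/T}$ \cite[Cor.~1 and Prop.~1]{plz}.

Their proof is a backward induction over bundles. A bundle mixes noise generated at several earlier flows. To control it, they split each mirror step into auxiliary steps, bound the moments of a maximum of noise terms over a sliding window, compare stale flows with the current one, and adapt an exponential inequality to that maximum.

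This paper removes all of these steps by one observation. The analysis uses weights that decrease with time, and a report receives the weight of its arrival round. Since no report arrives before it is generated, \textbf{a delay can only lower the weight of its noise}. The noise can therefore be paid for in the round that generated it, as if there were no delay. The whole proof consists of a pathwise inequality (Lemma~\ref{tele}), a standard bound for one subgaussian vector (Lemma~\ref{subg}, proved here), and the tower property.

We recover the results of \cite{plz} with $d$ in place of $d^3$. In particular, the loss vanishes whenever $d=o(T)$, rather than only when $d=o(T^{1/3})$.

Two printed statements in \cite{plz} need correction. First, its last-iterate bound omits a factor $T$ that is present in its proof. Second, its Theorem~1 is stated for every starting round $t$, although only $t=1$ is used outside the induction, and the cases $t>1$ can fail as printed. Appendix~B gives counterexamples and proves a corrected estimate for every $t$. The main argument does not depend on that appendix.

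\section{Related Work}

Resilience was formulated as a non-equilibrium property of learning in \cite{wanes} and carried over to delay attacks in \cite{plz}. The latter is the closest work, and we know of no other proof of its result.

The decreasing weights are due to Ene and Nguyen \cite{ene}, who used them to remove the diameter from high-probability bounds for undelayed mirror descent. Liu et al.\ \cite{liu} streamlined the method by charging each round's noise to that round's Bregman divergence, and we do the same. Our Lemma~\ref{subg} is a version of \cite[Lemma~2.2]{liu}, and weights of the shape that we choose appear as upper estimates in \cite[Cor.~3.4]{ene}. Heavier tails, again without delay, are treated in \cite{eldowa}.

For bounded gradients, Quanrud and Khashabi \cite{qk} showed that delayed gradient descent has regret of order the square root of the total delay, hence $\mathcal O(\sqrt{dT})$. Splitting regret into an undelayed part and a drift is standard in this literature \cite{qk,joulani,wu,rar}, and Lemma~\ref{tele} is a weighted form of that split. Our contribution is the way the two techniques are joined, which makes any concentration estimate for bundles unnecessary.

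\section{Problem Formulation}

\noindent\textbf{Repeated Congestion Game} We use the model of \cite{plz}. Each origin--destination pair $o$ of a finite network has a demand $m_o$ and a set of paths $\mathcal P_o$. The feasible path flows form the polytope
\[
\Delta=\Big\{\mu\ge0:\ \sum\nolimits_{p\in\mathcal P_o}\mu_p=m_o\ \text{for all }o\Big\}.
\]
The latency $l_e(q_e,\omega)$ of an edge depends on its load $q_e$ and on a random state $\omega$. If $\Lambda$ is the edge--path incidence matrix, the vector of path latencies is $\ell(\mu,\omega)=\Lambda^\top l(\Lambda\mu,\omega)$. All norms are Euclidean.

\begin{stdassumption}
Each $l_e$ is measurable in $\omega$ and has a positive derivative in $q_e$.
\end{stdassumption}

\begin{stdassumption}
There are $\sigma,L,\kappa>0$ such that, for every $\mu\in\Delta$, we have $\|\E\ell(\mu)\|\le L\le\kappa\sigma$ and
\[
\E\exp\big(\|\ell(\mu)-\E\ell(\mu)\|^2/\sigma^2\big)\le e.
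\]
\end{stdassumption}

\noindent\textbf{Resilience} The mean Beckmann potential
\[
\Phi(\mu)=\E\sum_e\int_0^{(\Lambda\mu)_e}l_e(q,\omega)\,dq
\]
is convex, with $\nabla\Phi(\mu)=\E\ell(\mu)$. Its minimizers over $\Delta$ are the mean Wardrop equilibria. Fix one of them, $\mu^*$, and put $\Phi^*=\Phi(\mu^*)$.

\begin{definition}[\cite{wanes,plz}]
An algorithm with flows $\mu^1,\dots,\mu^T$ is \textit{$(\epsilon,\delta)$-resilient} if their average $\bar\mu^T$ satisfies $\Phi(\bar\mu^T)-\Phi^*<\epsilon$ with probability at least $1-\delta$. The law of the flows is then an $(\epsilon,\delta)$-\textit{Wardrop Non-Equilibrium Solution} (WANES).
\end{definition}

\noindent\textbf{Attack Model} Round $k$ generates the report $\ell^k=\ell(\mu^k,\omega_k)$, where $\omega_1,\dots,\omega_T$ are independent copies of $\omega$. The attacker fixes an arbitrary vector of delays. We describe it by the arrival rounds $a_k$, which satisfy
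\begin{equation}\label{delay}
k\le a_k\le\min\{k+d-1,\,T\}.
\end{equation}
Here $d\le T$ is the attack budget, and $d=1$ means no delay. In round $t$ the INS receives the reports indexed by $\mathcal D_t=\{k:a_k=t\}$, without time stamps.

\section{Traffic Assignment with Delayed Feedback}

\noindent\textbf{The Delayed Mirror Descent} Let the mirror map $\Psi$ be $\sip$-strongly convex on $\Delta$ and differentiable at the iterates. Its Bregman divergence satisfies
\begin{align*}
D_\Psi(x,y)&:=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle\\
&\ge\tfrac{\sip}{2}\|x-y\|^2.
\end{align*}
Given $\mu^1\in\Delta$ and $\eta>0$, DMD forms $\bar\ell^t=\sum_{k\in\mathcal D_t}\ell^k$ and sets
\begin{equation}\label{dmd}
\mu^{t+1}=\argmin_{\mu\in\Delta}\ \eta\langle\bar\ell^t,\mu\rangle+D_\Psi(\mu,\mu^t).
\end{equation}
We abbreviate
\begin{align*}
g_k&=\Phi(\mu^k)-\Phi^*, & B_k&=D_\Psi(\mu^*,\mu^k),\\
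z^k&=\ell^k-\nabla\Phi(\mu^k), & \rho&=\eta^2\sigma^2/\sip.
\end{align*}

\noindent\textbf{Telescoping Setup} Take deterministic weights $w_1\ge\dots\ge w_{T+1}\ge0$. Give report $k$ the weight $v_k=w_{a_k+1}$, and put $u_k=\eta v_k(\mu^*-\mu^k)$. The quantity to be controlled is
\[
Y=\eta\sum_{k=1}^Tv_kg_k+w_{T+1}B_{T+1}-w_1B_1.
\]

\begin{lemma}\label{tele}
Along every trajectory of \eqref{dmd},
\begin{align*}
Y\le{}&\sum_{k=1}^T\Big(\langle u_k,z^k\rangle-(w_k-w_{k+1})B_k\Big)\\
&+\frac{2d\eta^2}{\sip}\sum_{k=1}^Tw_{k+1}\|\ell^k\|^2.
\end{align*}
\end{lemma}

\begin{proof}
For every $\mu\in\Delta$, optimality in \eqref{dmd} gives the usual three-point inequality \cite{bt}:
\begin{align*}
&\eta\langle\bar\ell^t,\mu^{t+1}-\mu\rangle
\le\langle\nabla\Psi(\mu^{t+1})-\nabla\Psi(\mu^t),\mu-\mu^{t+1}\rangle\\
&\quad=D_\Psi(\mu,\mu^t)-D_\Psi(\mu,\mu^{t+1})-D_\Psi(\mu^{t+1},\mu^t).
\end{align*}
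Taking $\mu=\mu^*$, and then $\mu=\mu^t$ with strong convexity, we get
\begin{align}
\eta\langle\bar\ell^t,\mu^{t+1}-\mu^*\rangle&\le B_t-B_{t+1},\label{descent}\\
\|\mu^{t+1}-\mu^t\|&\le\eta\|\bar\ell^t\|/\sip.\label{step}
\end{align}
By convexity, $g_k\le\langle\ell^k-z^k,\mu^k-\mu^*\rangle$, that is,
\begin{equation}\label{split}
\begin{aligned}
g_k\le{}&\langle z^k,\mu^*-\mu^k\rangle+\langle\ell^k,\mu^{a_k+1}-\mu^*\rangle\\
&+\langle\ell^k,\mu^k-\mu^{a_k+1}\rangle.
\end{aligned}
\end{equation}
Multiply by $\eta v_k$ and sum over $k$. The first terms give $\sum_k\langle u_k,z^k\rangle$.

Group the second terms by arrival round. By \eqref{descent}, their sum is at most $\sum_tw_{t+1}(B_t-B_{t+1})$, which equals
\[
w_1B_1-w_{T+1}B_{T+1}-\sum_{t=1}^T(w_t-w_{t+1})B_t.
\]

By \eqref{step}, the third terms sum to at most
\begin{equation}\label{pairs}
\frac{\eta^2}{\sip}\sum_{(k,j):\ k\le a_j\le a_k}v_k\|\ell^k\|\,\|\ell^j\|.
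\end{equation}
Each pair here has $k\le a_j<j+d$ and $j\le a_k<k+d$ by \eqref{delay}. Hence $|j-k|<d$ and $v_k\le\min\{w_{k+1},w_{j+1}\}$. The summand is thus at most $\frac12(w_{k+1}\|\ell^k\|^2+w_{j+1}\|\ell^j\|^2)$, and each index occurs fewer than $2d$ times in each position. This gives the last term of the lemma.
\end{proof}

\section{Resilience Analysis}

\noindent\textbf{Bounding the Moment Generating Function} The bound in Lemma~\ref{tele} has one term per generated report and contains no bundles. Because $v_k\le w_{k+1}$, the negative term $-(w_k-w_{k+1})B_k$ can absorb the fluctuation of $\langle u_k,z^k\rangle$, whatever the delay of report $k$. This yields the main estimate, whose short proof is in Appendix~A.

\begin{theorem}\label{main}
Suppose that, for $1\le t\le T$,
\begin{equation}\label{cond}
w_{t+1}+4\rho w_{t+1}^2\le w_t,\qquad 8d\rho\,w_{t+1}\le1.
\end{equation}
Then
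\[
\E\,e^{Y}\le\exp\Big(4d\rho(1+\kappa^2)\sum_{t=1}^Tw_{t+1}\Big).
\]
\end{theorem}

For comparison, \cite[Thm.~1]{plz} assumes the stronger conditions
\begin{equation}\label{oldcond}
w_{t+1}+648d^3\rho w_{t+1}^2\le w_t,\qquad432d^3\rho\,w_{t+1}\le1,
\end{equation}
and concerns the sums
\[
S_t=\sum_{k:\,a_k\ge t}v_k\Big(\eta g_k-\frac{2d\eta^2L^2}{\sip}\Big)+w_{T+1}(B_{T+1}-B_t).
\]
With $c=324d^3\rho(8+\kappa^2)$, its conclusion for the full horizon is
\[
\E\,e^{S_1}\le\exp\Big((w_1-w_{T+1})B_1+c\sum_{t=1}^Tw_{t+1}\Big).
\]
This follows from Theorem~\ref{main}, since $S_1\le Y+(w_1-w_{T+1})B_1$.

\noindent\textbf{DMD Attains Non-equilibrium} It remains to choose the weights.

\begin{corollary}\label{hp}
Let $\eta>0$, $\delta\in(0,1)$, and
\[
\Gamma=(1+\kappa^2)d+2\ln(1/\delta).
\]
With probability at least $1-\delta$,
\begin{equation}\label{result}
\eta\sum_{t=1}^T\big(\Phi(\mu^t)-\Phi^*\big)+B_{T+1}<\frac32B_1+\frac{6\sigma^2}{\sip}\Gamma\eta^2T.
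\end{equation}
\end{corollary}

\begin{proof}
Take $w_t=1/(4\rho(2T+t-1))$. Then $w_t-w_{t+1}=4\rho w_tw_{t+1}\ge4\rho w_{t+1}^2$ and $8d\rho w_{t+1}\le d/T\le1$, so \eqref{cond} holds. By Theorem~\ref{main} and Markov's inequality, with probability at least $1-\delta$,
\[
Y<4d\rho(1+\kappa^2)Tw_1+\ln(1/\delta).
\]
Divide by $w_{T+1}=1/(12\rho T)$, and use $g_k\ge0$, $v_k\ge w_{T+1}$, and $w_1=\frac32w_{T+1}$.
\end{proof}

\begin{prop}\label{res}
For every $\eta>0$ and $\delta\in(0,1)$, DMD is $(\epsilon,\delta)$-resilient, and so produces an $(\epsilon,\delta)$-WANES, with
\[
\epsilon=\frac{3B_1}{2\eta T}+\frac{6\sigma^2\Gamma\eta}{\sip}.
\]
If $B_1>0$, the choice $\eta=\sqrt{\sip B_1/(4\sigma^2\Gamma T)}$ gives
\[
\epsilon=6\sigma\sqrt{\frac{B_1\big((1+\kappa^2)d+2\ln(1/\delta)\big)}{\sip T}},
\]
and $B_{T+1}<3B_1$ on the event \eqref{result}.
\end{prop}

\begin{proof}
By convexity, $\Phi(\bar\mu^T)-\Phi^*\le\frac1T\sum_tg_t$. Both terms on the left of \eqref{result} are nonnegative, so each is smaller than the right side.
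\end{proof}

Since $\Gamma\le(2+\kappa^2)d^3(1+\ln(1/\delta))$, inequality \eqref{result} contains the average-loss bound and the corrected last-iterate bound of \cite[Cor.~1]{plz} for every $\eta$. The implied constants there also depend on $\kappa$. In particular, the learning rate of order $(d^3T)^{-1/2}$ used in \cite{plz} gives the loss $\tilde{\mathcal O}(\sqrt{d^3/T})$ stated there.

\section{Conclusion}

We have shown that the resilience of DMD follows from delay-free concentration and a count of nearby pairs of reports. The resulting loss has order $\sqrt{d/T}$, which matches the bound known for bounded gradients \cite{qk}, and the confidence term $\ln(1/\delta)$ is added to $d$ rather than multiplied by it. A natural next question is whether the average delay can replace the maximum delay in \eqref{result}.

\begin{thebibliography}{10}

\bibitem{plz} Y. Pan, T. Li, and Q. Zhu, ``Is stochastic mirror descent vulnerable to adversarial delay attacks? A traffic assignment resilience study,'' arXiv:2304.01161, 2023.

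\bibitem{wanes} Y. Pan, T. Li, and Q. Zhu, ``On the resilience of traffic networks under non-equilibrium learning,'' arXiv:2210.03214, 2022.

\bibitem{ene} A. Ene and H. L. Nguyen, ``High probability convergence for accelerated stochastic mirror descent,'' arXiv:2210.00679, 2022.

\bibitem{liu} Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen, ``High probability convergence of stochastic gradient methods,'' arXiv:2302.14843, 2023.

\bibitem{eldowa} K. Eldowa and A. Paudice, ``General tail bounds for non-smooth stochastic mirror descent,'' in \textit{Proc. AISTATS}, 2024.

\bibitem{qk} K. Quanrud and D. Khashabi, ``Online learning with adversarial delays,'' in \textit{Advances in Neural Information Processing Systems}, 2015.

\bibitem{joulani} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' in \textit{Proc. AAAI}, 2016.

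\bibitem{wu} P. Wu, H. Huang, and Z. Liu, ``Online sequential decision-making with unknown delays,'' in \textit{Proc. ACM Web Conference}, 2024.

\bibitem{rar} A. Ryabchenko, I. Attias, and D. M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.

\bibitem{bt} A. Beck and M. Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \textit{Operations Research Letters}, vol. 31, pp. 167--175, 2003.

\end{thebibliography}

\section*{Appendix A: Proof of Theorem~\ref{main}}

\begin{proof}
Since $v_k\le w_{k+1}$ and $\|\mu^*-\mu^k\|^2\le2B_k/\sip$, condition \eqref{cond} gives
\begin{equation}\label{pay}
2\sigma^2\|u_k\|^2\le4\rho w_{k+1}^2B_k\le(w_k-w_{k+1})B_k.
\end{equation}
Put $b_k=4d\eta^2w_{k+1}/\sip$, which is at most $1/(2\sigma^2)$, and
\begin{equation}\label{incr}
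X_k=\langle u_k,z^k\rangle-2\sigma^2\|u_k\|^2+b_k(\|z^k\|^2-\sigma^2).
\end{equation}
Lemma~\ref{tele}, \eqref{pay}, and $\|\ell^k\|^2\le2\|z^k\|^2+2L^2$ yield
\[
Y\le\sum_{k=1}^TX_k+(\sigma^2+L^2)\sum_{k=1}^Tb_k.
\]
The last term is at most $4d\rho(1+\kappa^2)\sum_kw_{k+1}$. The states $\omega_1,\dots,\omega_{k-1}$ determine $\mu^k$, $u_k$, and $X_1,\dots,X_{k-1}$, and they are independent of $\omega_k$. Lemma~\ref{subg} below therefore gives $\E[e^{X_k}\mid\omega_1,\dots,\omega_{k-1}]\le1$. By the tower property, $\E\,e^{X_1+\dots+X_T}\le1$.
\end{proof}

\begin{lemma}\label{subg}
Let $\E z=0$ and $\E\,e^{\|z\|^2/\sigma^2}\le e$. For every vector $u$ and every $0\le b\le1/(2\sigma^2)$,
\[
\E\exp\big(\langle u,z\rangle+b\|z\|^2\big)\le\exp\big(2\sigma^2\|u\|^2+b\sigma^2\big).
\]
\end{lemma}

\begin{proof}
Let $x=2\langle u,z\rangle$, $p=2\sigma^2\|u\|^2$, and $q=\|z\|^2/(2\sigma^2)$, so that $|x|\le2\sqrt{pq}\le p+q$. Taylor's theorem and $q\le e^{q-1}$ give
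\[
e^x\le1+x+\tfrac12x^2e^{|x|}\le1+x+2pe^pe^{2q-1}.
\]
Hence $\E\,e^x\le1+2pe^p\le e^{2p}$, where the last step is $p\le\sinh p$. Jensen's inequality gives $\E\,e^{2b\|z\|^2}\le e^{2b\sigma^2}$. Combine the two bounds by Cauchy--Schwarz.
\end{proof}

\section*{Appendix B: Later Starting Rounds}

Let $\mathcal F_t=\sigma(z^k:a_k<t)$ and $\tau_t=\min\mathcal D_t$, with $\tau_t=t$ if $\mathcal D_t$ is empty. Under \eqref{oldcond}, the induction statement of \cite[Thm.~1]{plz} is that, almost surely,
\begin{equation}\label{printed}
\E[e^{S_t}\mid\mathcal F_{\tau_t}]\le\exp\Big((w_t-w_{T+1})B_t+c\sum_{i=t}^Tw_{i+1}\Big).
\end{equation}
We show that this needs two changes for $t>1$, and then prove the changed statement.

\noindent\textbf{Counterexamples} Take two disjoint routes with total demand $2m$, where $m$ is a positive integer. Route $p$ has latency $1+\mu_p/m+N_p$, where $N_1,N_2$ are independent and $\mathbb P(N_p=n)\propto e^{-n^2}$ for integers $n\ge0$. Let $\Psi=\frac12\|\cdot\|^2$, $\eta=1$, and $\mu^1=(2m,0)$. Then $\mu^*=(m,m)$ and $g_1=m$. The constants $\sigma,L,\kappa$, and positive weights satisfying \eqref{oldcond}, can be fixed independently of $m$.

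In both examples below, $\mu^2=\mu^1$ and exactly one report arrives in round $2$. With positive probability that report has $N_1-N_2=2m-2$, which makes $\mu^3=\mu^*$. On this event the right side of \eqref{printed} at $t=3$ does not depend on $m$.

\textit{(i) $B_t$ must go inside the expectation.} Let $T=3$ and $(a_k)=(2,3,3)$, so that $\mathcal F_{\tau_3}=\mathcal F_2$ is trivial. With a positive probability independent of $m$, all three rounds have $N_2-N_1=2$. The flow then never moves, and $S_3=w_4(2m-8L^2)$. Thus $\E\,e^{S_3}\to\infty$ as $m\to\infty$, contradicting \eqref{printed}.

\textit{(ii) The conditioning must precede every pending report.} Let $T=4$ and $(a_k)=(4,2,3,4)$, so that $\tau_3=3$. On the $\mathcal F_3$-measurable event $\{\mu^3=\mu^*\}$ we have $B_3=0$ and $S_3\ge w_5m-24w_4L^2$. Again \eqref{printed} fails for large $m$.

The same network shows that the last-iterate bound needs its factor $T$. Take $d=1$ and $\mu^1=\mu^*$, and let $m\to\infty$. Then $\mu^t_1-m$ converges to a symmetric random walk, so $B_{T+1}$ is typically of order $T$ although $B_1=0$.

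\noindent\textbf{The Corrected Estimate} Fix $t$ and let $s=\min\{k:a_k\ge t\}$. Equivalently, $s=\min_{i\ge t}\tau_i$. Thus $s=\tau_t$ when the $\tau_i$ increase, which is the case written out in \cite{plz}.

\begin{prop}
Under \eqref{oldcond}, the variable $Y_t=S_t-(w_t-w_{T+1})B_t$ satisfies, almost surely,
\[
\E[e^{Y_t}\mid\mathcal F_s]\le\exp\Big(12d^2\rho(1+\kappa^2)\sum_{i=t}^Tw_{i+1}\Big).
\]
The coefficient $12d^2\rho(1+\kappa^2)$ is smaller than $c$.
\end{prop}

\begin{proof}
Let $K=\{k:a_k\ge t\}$ and $J=\{j:a_j\ge s\}\supseteq K$. By \eqref{delay}, fewer than $d$ elements of $K$, and fewer than $2d$ elements of $J$, are smaller than $t$. Put
\[
\hat w_j=w_{\max\{j,t\}+1},\qquad Q=\frac{d\eta^2}{\sip}\sum_{j\in J}\hat w_j\|\ell^j\|^2.
\]
Repeat the proof of Lemma~\ref{tele}, summing \eqref{split} only over $k\in K$. Every pair in \eqref{pairs} now has $j\in J$ and $v_k\le\min\{\hat w_k,\hat w_j\}$, so
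\[
Y_t\le\sum_{k\in K}\langle u_k,z^k\rangle-\sum_{i=t}^T(w_i-w_{i+1})B_i+2Q.
\]
For $k\in K$ with $k<t$, inequality \eqref{step} and Cauchy--Schwarz give $w_{t+1}\|\mu^k-\mu^t\|^2\le2Q/\sip$. As $v_k\le w_{t+1}$, it follows that
\[
2\sigma^2\|u_k\|^2\le8\rho w_{t+1}^2B_t+8\rho w_{t+1}Q.
\]
For $k\ge t$, use the first inequality of \eqref{pay}. Summing and applying \eqref{oldcond}, we get
\[
2\sigma^2\sum_{k\in K}\|u_k\|^2\le\sum_{i=t}^T(w_i-w_{i+1})B_i+Q.
\]
For $j\in J$, define $X_j$ by \eqref{incr}, now with $b_j=6d\eta^2\hat w_j/\sip\le1/(2\sigma^2)$ and with $u_j$ replaced by $0$ if $j\notin K$. Then
\[
Y_t\le\sum_{j\in J}X_j+6d\rho(1+\kappa^2)\sum_{j\in J}\hat w_j,
\]
and $\sum_{j\in J}\hat w_j\le2d\sum_{i=t}^Tw_{i+1}$.

A flow depends only on reports that have already arrived, so $\mathcal F_s\subseteq\sigma(\omega_i:i\notin J)$. Condition on these states, and integrate the remaining ones in decreasing order of index using Lemma~\ref{subg}. This gives $\E[\exp(\sum_{j\in J}X_j)\mid\mathcal F_s]\le1$, which completes the proof.
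\end{proof}

\end{document}
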